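# The Graphs on Which Bayes Nets Are Learnable in χ²

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the graph $G$ of a Bayes net on $\{0,1\}^n$ affects the number of samples needed to learn it in $\chi^2$ divergence. The answer is governed by $N(G)$, the largest number of vertex sets that can be grown along the edges of $G$ from one vertex. For bounded in-degree, polynomially many samples suffice if and only if $N(G)$ is polynomial. When each component of $G$ has one source, as for trees, Markov chains of any order and decomposable models, the sample complexity is $\sqrt{N(G)}/\varepsilon$ up to a factor polynomial in the number of parameters. We also show that proper learning can be quadratically harder: for in-degree $2$, the worst case is $2^{n/2+o(n)}/\varepsilon$ for improper learners and $2^{n-o(n)}/\varepsilon$ for proper ones. Our main tool is a bound on the number of solutions of a random Boolean circuit with missing table entries.

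## 1 Introduction

A *Bayes net* on a directed acyclic graph (DAG) $G$ with vertex set $[n]$ is a distribution on $\{0,1\}^n$ of the form
$$P(x)=\prod_{i=1}^n p_i(x_i\mid x_{\Pi_i}),$$
where $\Pi_i$ is the set of parents of $i$. If $G$ is known and has in-degree at most $d$, then $P$ can be learned in Kullback–Leibler (KL) divergence from $\tilde O(2^dn/\varepsilon)$ samples, whatever the shape of $G$ [BGPV21].

Importance sampling and testing-by-learning [ADK15] call for a hypothesis $Q$ that is close to $P$ in the stronger divergence
$$d_{\chi^2}(P,Q)=\sum_x \frac{(P(x)-Q(x))^2}{Q(x)}.$$
Arora, Bhattacharyya, Canonne and Yang [ABCY23] showed that this takes $\Omega(2^{n/2}/\varepsilon)$ samples when $G$ is a star. They therefore relaxed the goal to learning on most of the domain.

We keep the original goal and ask *which graphs are hard*. Let $m(G,\varepsilon)$ be the least $m\ge1$ for which some algorithm, given $G$ and $m$ samples from any Bayes net $P$ on $G$, outputs a distribution $Q$ with $d_{\chi^2}(P,Q)\le\varepsilon$ with probability at least $2/3$.

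A set $C\subseteq[n]$ is a *cascade from $j$* if every vertex of $C$ is reachable from $j$ by a directed path lying in $C$. The empty set counts as a cascade. Define
$$N(G)=\max_{j\in[n]}\#\{\text{cascades from }j\}.$$
Call $G$ *rooted* if each of its connected components has exactly one source.

**Theorem 1.1 (Main Theorem).** *Let $G$ have $n$ vertices and in-degree at most $d$. Let $\varepsilon\in(0,1]$, $N=N(G)$ and $\kappa=2^dn^2\log(2^{d+1}n)$.*

*(a) For every $G$, $\;m(G,\varepsilon)\ge(\sqrt N-4)/(15\varepsilon)$.*

*(b) If $G$ is rooted, then $m(G,\varepsilon)=O(\kappa\sqrt N/\varepsilon)$.*

*(c) For every $G$ and every $\gamma\in(0,1]$,*
$$m(G,\varepsilon)=O\!\left(\frac{\kappa}{\varepsilon}\,\min\left\{n^{1+4/\gamma}N^{1+\gamma},\;2^{n/2}\right\}\right).$$

*In particular, a family of DAGs of in-degree $O(\log n)$ is learnable in $\chi^2$ from $\mathrm{poly}(n)/\varepsilon$ samples if and only if $N(G)\le\mathrm{poly}(n)$ on the family.*

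Graphs that are equally easy in KL thus range from polynomial to exponential in $\chi^2$. The following examples are all rooted (see Section 5.4).

| Graph | $N(G)$ | $\varepsilon\cdot m(G,\varepsilon)$, up to $\mathrm{poly}(n)$ |
|---|---|---|
| Path (Markov chain) | $n+1$ | $1$ |
| $k$ paths of length $\ell$ leaving one root | $(\ell+1)^k+1$ | $(\ell+1)^{k/2}$ |
| Complete binary tree | $\Theta((1.502\ldots)^n)$ | $(1.225\ldots)^n$ |
| Second-order Markov chain | Fibonacci number $F_{n+2}$ | $(1.272\ldots)^n$ |
| Star | $2^{n-1}+1$ | $(1.414\ldots)^n$ |

For graphs that are not rooted, we determine the exponent of $N$ only to within the interval $[1/2,1]$. All our results concern samples, and we make no claim about running time.

We obtain three further results.

(1) *Local smoothing can be exponentially suboptimal.* Our learner needs $O(n^{5/2}\log n/\varepsilon)$ samples for a Markov chain. Applying an add-constant estimator to each conditional needs $\Omega(2^{n/2})$ samples, and so does every learner that is not told the order of the variables (Remark 5.4).

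(2) *For max-divergence, the exponent of $N(G)$ is exactly $1$ on every DAG* (Proposition 5.5).

(3) *Proper learning can be nearly as hard as learning an arbitrary distribution.* Call a learner proper if it outputs a Bayes net on $G$. It was left open in [ABCY23] whether $O(2^n/\varepsilon)$ samples suffice for proper learning. We show that they do for constant $d$, and that $2^{n-O(n/\log n)}/\varepsilon$ can be necessary for $d=2$ (Theorem 6.1).

## 2 Related work

The closest work is [ABCY23]. Besides the lower bound for the star, it gives a learner using $O(\kappa/\varepsilon)$ samples whose $\chi^2$ guarantee holds on a set of mass $1-O(\varepsilon)$. Part (a) of our theorem extends their idea of hiding a point behind a rare event. Our main contribution is the upper bounds. For a general sparse $G$ and the whole domain, the best earlier upper bound we know of is the $O(2^n/\varepsilon)$ obtained by ignoring the graph.

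For unstructured distributions, the expected $\chi^2$ risk was determined in [KOPS15]. High-probability bounds were given in [ABCY23] and made sharp by Louati [Lou25], building on Mourtada's treatment of KL [Mou25]. Both papers prove lower bounds with two-point distributions. Both also split the loss into a Hellinger term and a term for underestimated points. We use these two devices as well.

Learning Bayes nets on a known graph in KL was studied in [Das97, BGPV21]. Hao, Orlitsky and Pichapati [HOP18] consider Markov chains under $\chi^2$ loss, but they estimate a transition matrix from one trajectory, whereas we measure error on the joint law.

Our combinatorial argument uses Pajor's form of the Sauer–Shelah lemma [Paj85], Finner's inequality [Fin92], and an entropy argument in the style of Shearer's lemma [CGFS86]. The cascades from a vertex form an antimatroid, and Lemma 4.4 is an instance of the known fact that such families are extremal for the Sauer–Shelah bound (see [Cho18]).

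## 3 Overview

Suppose that every sample is $0^n$. It remains plausible that some vertex $j$ equals $1$ with probability about $1/m$, and that this change then spreads through an arbitrary cascade from $j$. The learner can spare about $\varepsilon$ mass for these $N$ possibilities. One of them then contributes about $m^{-2}N/\varepsilon$ to the divergence, which forces $m\gtrsim\sqrt N/\varepsilon$.

The difficulty is to show that no distribution is much worse. A rare configuration may arise from many mildly unlikely choices, and it may make many other configurations rare at once.

We encode the learner's uncertainty as a random circuit on $G$. Each entry of each truth table is $0$ or $1$ with probability given by a lower confidence bound, and is left blank otherwise. Let $Z$ be the number of strings consistent with the circuit. Spreading mass over these strings with suitable weights gives $\chi^2$ error about $\mathbb E[\sqrt Z\,\mathbf 1\{Z\ge2\}]$.

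To bound $Z$, we count the sets of coordinates that the consistent strings *shatter*. Each vertex of a shattered set yields a set of tables that by themselves force the circuit to meet a blank, which is an unlikely event. In a rooted graph, $Z>N^k$ forces $k+1$ such events on disjoint intervals of vertices. In a general graph the sets of tables overlap, and we replace disjointness by fractional packing.

**Preliminaries.** Vertices are numbered in topological order, logarithms are natural, and $N=N(G)$. We write $d_H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. This is at most $2$ and at most the KL divergence. We write $H$ for Shannon entropy, $h$ for binary entropy, and $\mathrm{kl}(q,p)$ for the KL divergence between Bernoulli distributions.

If $d_{\chi^2}(P,Q)\le\varepsilon$ and $P(E)=\theta$, then Cauchy–Schwarz gives $(\theta-Q(E))^2/Q(E)\le\varepsilon$. Expanding the square,
$$\frac{\theta^2}{\varepsilon+2\theta}\le Q(E)\le\varepsilon+2\theta. \tag{1}$$

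## 4 Solutions of random partial circuits

A *partial circuit* on $G$ is a tuple $\omega=(\omega_1,\dots,\omega_n)$ of tables $\omega_i:\{0,1\}^{\Pi_i}\to\{0,1,*\}$. Its solution set is
$$F(\omega)=\{x\in\{0,1\}^n:\ \omega_i(x_{\Pi_i})\in\{x_i,*\}\text{ for all }i\},$$
and we put $Z=|F(\omega)|$. Evaluate the circuit in topological order. If no $*$ is met then $Z=1$, and otherwise $Z\ge2$.

**Proposition 4.1.** *Let $\omega_1,\dots,\omega_n$ be independent random tables. Put $\eta=\Pr[Z\ge2]$ and $w=\mathbb E[\sqrt Z\,\mathbf 1\{Z\ge2\}]$.*

*(a) If $G$ is rooted and $\eta\sqrt N\le1/4$, then $w\le9\eta\sqrt N$.*

*(b) Let $\gamma\in(0,1]$ and $K=n^{4/\gamma}N^{1+\gamma}$. If $\eta K\le1$, then $\mathbb EZ\le1+nK\eta$ and $w\le2nK\eta$.*

We use two published results. A set $F\subseteq\{0,1\}^n$ *shatters* $L\subseteq[n]$ if its projection onto $L$ is all of $\{0,1\}^L$.

**Fact 4.2** ([Paj85]). *Every $F\subseteq\{0,1\}^n$ shatters at least $|F|$ subsets of $[n]$, counting the empty set.*

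**Fact 4.3** ([Fin92]). *Let $\omega_1,\dots,\omega_n$ be independent, and let each event $E_i$ depend only on $(\omega_j)_{j\in A_i}$. If $\lambda_i\ge0$ and $\sum_{i:\,j\in A_i}\lambda_i\le1$ for all $j$, then $\Pr[\bigcap_iE_i]\le\prod_i\Pr[E_i]^{\lambda_i}$.*

### 4.1 Shattered sets and certificates

For $L\subseteq[n]$ and $i\in[n]$, let
$$A_i(L)=\{j:\ \text{some directed path from $j$ to $i$ has no vertex in }L\setminus\{i\}\}.$$
We have $i\in A_i(L)\subseteq[i]$. The set $A_i(L)$ depends only on $L\cap[i-1]$, and it can only grow when $L$ shrinks. Call $L$ *$j$-free* if $j\in A_i(L)$ for all $i\in L$.

**Lemma 4.4.** *For every $j$ there are at most $N$ $j$-free sets.*

*Proof.* Map a $j$-free set $L$ to the cascade $C$ of vertices reachable from $j$ by a path avoiding $L$. If $j\in L$, then $C=\emptyset$ and freeness forces $L=\{j\}$. Otherwise $j\in C$, and $L$ is exactly the set of vertices outside $C$ that have a parent in $C$. So the map is injective. ∎

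Call $A\subseteq[n]$ a *certificate* for $\omega$ if every partial circuit with the same tables as $\omega$ on $A$ has at least two solutions. Supersets of certificates are certificates, and the empty set is never one. For fixed $A$, being a certificate depends only on $(\omega_j)_{j\in A}$ and implies $Z\ge2$. Hence
$$\Pr[A\text{ is a certificate}]\le\eta. \tag{2}$$

**Lemma 4.5.** *If $F(\omega)$ shatters $L$ and $i\in L$, then $A_i(L)$ is a certificate for $\omega$.*

*Proof.* Put $A=A_i(L)$. Suppose that $\omega'$ agrees with $\omega$ on $A$ and has a unique solution $y$. Then $\omega'_v(y_{\Pi_v})=y_v$ for all $v$. By shattering, some $x\in F(\omega)$ agrees with $y$ on $L\setminus\{i\}$ and has $x_i\ne y_i$.

We show by induction in topological order that $x_v=y_v$ for all $v\in A$. Every parent of $v$ lies in $A$ or in $L\setminus\{i\}$, so $x_{\Pi_v}=y_{\Pi_v}$. Thus $\omega_v(x_{\Pi_v})=y_v$, which forces $x_v=y_v$. Taking $v=i$ gives a contradiction. ∎

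### 4.2 Proof of Proposition 4.1(a)

First suppose that $G$ is connected. Then vertex $1$ is the only source, and it reaches every vertex.

Set $t_0=0$, and let $t_r$ be the least $t>t_{r-1}$ such that the interval $(t_{r-1},t]$ is a certificate. Let $k=k(\omega)$ be the last index for which $t_k$ exists. The $t_r$ are stopping times for the sequence $\omega_1,\dots,\omega_n$. Given $t_r=t$, the next one exists exactly when $(t,n]$ is a certificate. That event is independent of $\omega_1,\dots,\omega_t$, so (2) gives
$$\Pr[k\ge r]\le\eta^r.$$

We claim that $Z\le N^k$. Set $t_{k+1}=n+1$. Let $L$ be shattered by $F(\omega)$, and split it into the sets $L_r=L\cap[t_r,t_{r+1})$ for $0\le r\le k$. Each $L_r$ is also shattered.

Take $i\in L_r$. By Lemma 4.5, $A_i(L_r)\subseteq[i]$ is a certificate. The interval $(t_r,i]$ is not a certificate, because $i<t_{r+1}$. So $A_i(L_r)$ contains some $j\le t_r$.

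For $r=0$ this is impossible, so $L_0=\emptyset$. For $r\ge1$, take a path from $1$ to $j$. Its vertices other than $j$ are smaller than $t_r$, so they lie outside $L_r$. Hence $1\in A_i(L_r)$, and $L_r$ is $1$-free. By Lemma 4.4 there are at most $N^k$ shattered sets, and Fact 4.2 proves the claim. It follows that
$$\mathbb E\sqrt Z\le\sum_{r\ge0}(\eta\sqrt N)^r\le1+2\eta\sqrt N.$$

For a general rooted $G$, the count $Z$ is the product of the independent counts $Z_c$ of the components. The numbers $\eta_c=\Pr[Z_c\ge2]$ satisfy $\eta_c\le\eta$ and $\sum_c\eta_c\le-\log(1-\eta)\le2\eta$. Therefore
$$\mathbb E\sqrt Z\le e^{4\eta\sqrt N}\le1+8\eta\sqrt N,$$
and $w=\mathbb E\sqrt Z-(1-\eta)\le9\eta\sqrt N$. ∎

### 4.3 Proof of Proposition 4.1(b)

Define the fractional covering number
$$\nu(L)=\min\Big\{\sum_j\alpha_j:\ \alpha\ge0,\ \sum_{j\in A_i(L)}\alpha_j\ge1\text{ for all }i\in L\Big\}.$$
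It is monotone in $L$, and $\nu(L)\ge1$ when $L\neq\emptyset$. By linear programming duality, there are weights $(\lambda_i)_{i\in L}$ of total $\nu(L)$ that satisfy the hypothesis of Fact 4.3 for the sets $A_i(L)$. Lemma 4.5 and (2) then give, for nonempty $L$,
$$\Pr[F(\omega)\text{ shatters }L]\le\eta^{\nu(L)}. \tag{3}$$

**Lemma 4.6.** *For every real $k\ge1$, at most $K^k$ sets $L$ satisfy $\nu(L)\le k$.*

We first finish the proof of the proposition. List all subsets of $[n]$ as $L_1=\emptyset,L_2,\dots,L_{2^n}$ in nondecreasing order of $\nu$. Lemma 4.6 gives $t\le K^{\nu(L_t)}$ for $t\ge2$. By Fact 4.2 and (3),
$$\mathbb EZ-1\le\sum_{t=2}^{2^n}(\eta K)^{\nu(L_t)}K^{-\nu(L_t)}\le\eta K\sum_{t=2}^{2^n}\frac1t\le nK\eta.$$
The bound on $w$ follows from $\sqrt Z\,\mathbf 1\{Z\ge2\}\le2(Z-1)$. ∎

*Proof of Lemma 4.6.* We need an elementary inequality: for $0<p\le1/2$ and $0\le q\le1$,
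$$q\,\frac{h(p)}p\le(1+\gamma)h(q)+\frac4\gamma\,\mathrm{kl}(q,p). \tag{4}$$
To prove it, put $z=-\log(1-p)\le2p$ and
$$c=h(q)+\mathrm{kl}(q,p)=q\log(1/p)+(1-q)z\ge z.$$
The left side of (4) equals $c+z(q-p)/p$. The variational formula for KL gives
$$\gamma q\le\mathrm{kl}(q,p)+\log(1+p(e^\gamma-1))\le\mathrm{kl}(q,p)+p(\gamma+\gamma^2).$$
So $q-p\le\mathrm{kl}(q,p)/\gamma+\gamma p$. The left side of (4) is therefore at most $(1+\gamma)c+(2/\gamma)\,\mathrm{kl}(q,p)$, and (4) follows.

Now let $L$ be uniform on $\mathcal L=\{L:\nu(L)\le k\}$. Given $L\neq\emptyset$, draw a vertex $J$ with probabilities proportional to an optimal $\alpha$. For $L=\emptyset$, take $J=1$. Put $I_i=\mathbf 1\{J\in A_i(L)\}$, so that
$$\mathbb E[I_i\mid L]\ge1/k\qquad\text{whenever }i\in L. \tag{5}$$
Write $L_{<i}=L\cap[i-1]$ and define
$$p_i=\Pr[i\in L\mid L_{<i}],\qquad q_i=\Pr[i\in L\mid L_{<i},J].$$
Since $\mathcal L$ is closed under taking subsets, $p_i\le1/2$. Also, $I_i$ is a function of $(L_{<i},J)$. Reading terms with $p_i=0$ as zero, the chain rule, (5) and (4) give
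$$
\begin{aligned}
\log|\mathcal L|&=\sum_i\mathbb E\Big[\mathbf 1\{i\in L\}\frac{h(p_i)}{p_i}\Big]
\le k\sum_i\mathbb E\Big[I_i\,\mathbf 1\{i\in L\}\frac{h(p_i)}{p_i}\Big]
=k\sum_i\mathbb E\Big[I_i\,q_i\frac{h(p_i)}{p_i}\Big]\\
&\le k(1+\gamma)\sum_i\mathbb E[I_i\,h(q_i)]+\frac{4k}\gamma\sum_i\mathbb E\,\mathrm{kl}(q_i,p_i).
\end{aligned}
$$
The last sum is the mutual information between $L$ and $J$, so it is at most $\log n$.

For the other sum, let $L'=\{i\in L:I_i=1\}$. This set is $J$-free, because $A_i(L)\subseteq A_i(L')$. Moreover, $L'_{<i}$ is a function of $(L_{<i},J)$. By Lemma 4.4 and the chain rule,
$$\log N\ge H(L'\mid J)\ge\sum_iH\big(\mathbf 1\{i\in L'\}\mid L_{<i},J\big)=\sum_i\mathbb E[I_i\,h(q_i)].$$
Hence $\log|\mathcal L|\le k\log K$. ∎

## 5 Learning in χ²

### 5.1 The learning algorithm

Fix a failure probability $\delta\in(0,1)$, and put
$$\Lambda=\log(3n2^d/\delta),\qquad\tau=16\,n^22^d\Lambda/m.$$
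The algorithm has a slack parameter $\beta$, which equals $1/n$ except in Section 5.5.

> **Algorithm 1.** *Input:* $G$ and $m$ samples from $P$.
>
> 1. For each $i$ and $\pi\in\{0,1\}^{\Pi_i}$, let $S_{i,\pi}$ be the number of samples with $x_{\Pi_i}=\pi$. Let $\hat p_i(\cdot\mid\pi)$ be the empirical law of $x_i$ among them, or the uniform law if there are none. Put $\hat P=\prod_i\hat p_i$.
> 2. Put $\rho_{i,\pi}=\min\{2,\Lambda/S_{i,\pi}\}$ and $\ell_i(b\mid\pi)=\max\{0,\ \hat p_i(b\mid\pi)-2\rho_{i,\pi}/\beta\}$.
> 3. Let $\omega$ be the random partial circuit with independent entries in which $\omega_i(\pi)$ equals $b\in\{0,1\}$ with probability $\ell_i(b\mid\pi)$, and equals $*$ otherwise. Define $Z,\eta,w$ as in Section 4.
> 4. Put $M(x)=\mathbb E_\omega\big[Z^{-1/2}\,\mathbf 1\{Z\ge2,\ x\in F(\omega)\}\big]$. Output $Q=(\hat P+M)/(1+w)$.

The total mass of $M$ is $w$, so $Q$ is a distribution. The next lemma is proved in Section 5.2.

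**Lemma 5.1.** *Let $0<\beta\le1/n$. With probability at least $1-\delta$ over the samples, all of the following hold.*

*(i) $d_H^2(P,\hat P)\le\tau$.*

*(ii) $\eta\le11\tau/(\beta n)$.*

*(iii) There are distributions $P_\omega$ supported on $F(\omega)$ such that $P(x)\le e^{\beta n}\,\mathbb E_\omega P_\omega(x)$ for all $x$.*

**Lemma 5.2.** *Let $\beta=1/n$. If (i) and (iii) hold and $w\le1$, then $d_{\chi^2}(P,Q)\le100(\tau+w)$.*

*Proof.* Put $R(x)=\mathbb E_\omega[\mathbf 1\{Z\ge2\}P_\omega(x)]$. We have
$$\mathbb E_\omega[\mathbf 1\{Z=1\}P_\omega(x)]=\Pr[F(\omega)=\{x\}]=\prod_i\ell_i(x_i\mid x_{\Pi_i})\le\hat P(x).$$
So (iii) gives $P\le e(\hat P+R)$. Since $P_\omega$ is supported on $F(\omega)$, Cauchy–Schwarz gives
$$R(x)^2\le M(x)\,\mathbb E_\omega\big[\mathbf 1\{Z\ge2\}\sqrt Z\,P_\omega(x)^2\big].$$
Hence $\sum_xR(x)^2/M(x)\le w$, with the convention $0/0=0$.

Because $w\le1$, we have $Q\ge\hat P/2$ and $Q\ge M/2$. Consider a point $x$.

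- If $P\le4eQ$ at $x$, then $(P-Q)^2/Q\le(1+2\sqrt e)^2(\sqrt P-\sqrt Q)^2\le19(\sqrt P-\sqrt Q)^2$.
- Otherwise $e\hat P<P/2$, so $P\le2eR$. Then $(P-Q)^2/Q\le P^2/Q\le60R^2/M$.

Finally, $d_H^2(\hat P,Q)\le2-2(1+w)^{-1/2}\le w$, so $d_H^2(P,Q)\le2\tau+2w$. Summing over $x$ gives $d_{\chi^2}(P,Q)\le38\tau+98w$. ∎

*Proof of Theorem 1.1(b) and (c).* Take $\delta=1/3$, so that $\tau=O(\kappa/m)$. Assume the conclusions of Lemma 5.1, which give $\eta\le11\tau$. Let $c>0$ be a small enough absolute constant.

- If $G$ is rooted and $\tau\le c\varepsilon/\sqrt N$, then $w\le99c\varepsilon$ by Proposition 4.1(a).
- If $\tau\le c\varepsilon/(nK)$, then $w\le22c\varepsilon$ by Proposition 4.1(b).
- If $\tau\le c\varepsilon2^{-n/2}$, then $w\le11c\varepsilon$, because $Z\le2^n$.

In each case Lemma 5.2 gives $d_{\chi^2}(P,Q)\le\varepsilon$. ∎

### 5.2 Proof of Lemma 5.1

Write $P_{i,\pi}=P(X_{\Pi_i}=\pi)$. We drop the indices $i,\pi$ from $S,\rho,p,\hat p,\ell$ when they are fixed.

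Given $S\ge1$, the relevant values of $x_i$ are $S$ independent draws from $p$. By the Chernoff bound, $\mathrm{kl}(\hat p,p)>\Lambda/S$ with probability at most $2e^{-\Lambda}$. If $mP_{i,\pi}\ge8\Lambda$, then $S<mP_{i,\pi}/2$ with probability at most $e^{-\Lambda}$. If $mP_{i,\pi}<8\Lambda$, we simply use $\rho\le2$. A union bound over the at most $n2^d$ pairs $(i,\pi)$ shows that, with probability at least $1-\delta$, every pair satisfies
$$d_H^2(p,\hat p)\le\rho\qquad\text{and}\qquad P_{i,\pi}\,\rho\le16\Lambda/m.$$
We assume this from now on. In particular,
$$\sum_{i,\pi}P_{i,\pi}\,\rho_{i,\pi}\le\tau/n. \tag{6}$$
Since $|\sqrt{p(b)}-\sqrt{\hat p(b)}|\le\sqrt\rho$ and $(\sqrt a+\sqrt\rho)^2\le(1+\beta)(a+\rho/\beta)$ for $a\ge0$, we also have
$$p(b)\le(1+\beta)\big(\hat p(b)+\rho/\beta\big),\qquad\ell(b)\le(1+\beta)\,p(b). \tag{7}$$

*Part (i).* Let $P^{(i)}$ use the conditionals $p$ at vertices $1,\dots,i$ and $\hat p$ at the others. Then
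$$d_H^2(P^{(i)},P^{(i-1)})=\sum_\pi P_{i,\pi}\,d_H^2\big(p_i(\cdot\mid\pi),\hat p_i(\cdot\mid\pi)\big).$$
The triangle inequality, Cauchy–Schwarz and (6) give $d_H^2(P,\hat P)\le\tau$.

*Part (ii).* An entry equals $*$ with probability $u=1-\ell(0)-\ell(1)\le4\rho/\beta$. Consider the event that evaluating $\omega$ produces the prefix $x_{<i}$ and then meets its first $*$ at vertex $i$. By (7), its probability is
$$u_{i,x_{\Pi_i}}\prod_{v<i}\ell_v(x_v\mid x_{\Pi_v})\le e\,P(x_{<i})\,u_{i,x_{\Pi_i}}.$$
Summing over $i$ and $x_{<i}$, and using (6), gives $\eta\le4e\tau/(\beta n)$.

*Part (iii).* We claim that $\sum_b\max\{p(b)/(1+\beta),\ \ell(b)\}\le1$. This is clear if the same term attains the maximum for both values of $b$. Otherwise the sum is $p(b)/(1+\beta)+\ell(1-b)$ for some $b$ with $\ell(1-b)>0$. By (7), this is at most
$$\hat p(b)+\rho/\beta+\hat p(1-b)-2\rho/\beta\le1.$$
So some distribution $p'$ on $\{0,1\}$ dominates both $p/(1+\beta)$ and $\ell$. Write $p'=\ell+u\mu$, where $\mu=\mu_{i,\pi}$ is a distribution.

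Let $P_\omega$ be the Bayes net that follows the entry $\omega_i(\pi)$ when it is a bit, and draws from $\mu_{i,\pi}$ when it is $*$. It is supported on $F(\omega)$. By independence of the tables,
$$\mathbb E_\omega P_\omega(x)=\prod_ip'_i(x_i\mid x_{\Pi_i})\ge(1+\beta)^{-n}P(x).\qquad∎$$

### 5.3 A lower bound for every graph

**Definition 5.3.** Let $j$ be a vertex with $N$ cascades, and let $\theta=1/(10m)$. For a nonempty cascade $C$ from $j$, let $P_C$ put mass $1-\theta$ on $0^n$ and mass $\theta$ on the indicator vector $\mathbf 1_C$.

Each $P_C$ is a Bayes net on $G$. Vertex $j$ equals $1$ with probability $\theta$, every other vertex of $C$ copies a parent in $C$, and the remaining vertices equal $0$.

*Proof of Theorem 1.1(a).* Choose $C$ uniformly among the $N-1$ nonempty cascades from $j$. With probability at least $9/10$ all samples are $0^n$, and conditionally on this the output $Q$ is independent of $C$.

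If $d_{\chi^2}(P_C,Q)\le\varepsilon$, then (1) gives
$$Q(\mathbf 1_C)\ge\frac{\theta^2}{\varepsilon+2\theta}\qquad\text{and}\qquad Q(\{x\ne0^n\})\le\varepsilon+2\theta.$$
So a fixed $Q$ succeeds for at most $((\varepsilon+2\theta)/\theta)^2=(10m\varepsilon+2)^2$ cascades. A success probability of $2/3$ therefore requires $(10m\varepsilon+2)^2\ge(N-1)/2$. This implies $m\ge(\sqrt N-4)/(15\varepsilon)$. ∎

**Remark 5.4.** On the path, take $C=[n]$. Given only zero samples, an add-constant estimator makes every unseen conditional uniform, so $Q(1^n)\le2^{1-n}$. By (1) it needs $\Omega(2^{n/2})$ samples.

Also, every nonempty $C\subseteq[n]$ is an initial segment of *some* directed path on $[n]$. If the order of the chain is unknown, the proof above applies with $2^n$ in place of $N$.

### 5.4 Computing $N(G)$

In a tree directed away from its root, the nonempty cascades from the root are the subtrees containing it. This gives the first, second and last rows of the table. For complete binary trees it gives the recurrence $N_{h+1}=N_h^2+1$ with $N_0=2$, whose growth constant $1.502\ldots$ is computed in [AS73].

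In the second-order chain, a nonempty cascade from vertex $1$ is an increasing sequence that starts at $1$ and has steps $1$ or $2$. There are $F_t$ of these ending at $t$, so $N=1+\sum_{t\le n}F_t=F_{n+2}$.

A *decomposable* model is given by a DAG in which any two parents of a vertex are adjacent. In such a DAG, every connected induced subgraph has one source. Indeed, a shortest undirected path between two sources would contain $a\to v\leftarrow b$, and the edge between $a$ and $b$ would shorten it. So $G$ is rooted, and its nonempty cascades are exactly its connected vertex sets. Up to a factor $\mathrm{poly}(n,2^d)$, the sample complexity is therefore
$$\frac1\varepsilon\sqrt{\#\{\text{connected induced subgraphs of }G\}}.$$

### 5.5 Extending Theorem 1.1 to max-divergence

Define $m_\infty(G,\varepsilon)$ like $m(G,\varepsilon)$, but require $P(x)\le(1+\varepsilon)Q(x)$ for all $x$.

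**Proposition 5.5.** *For every DAG $G$ and all $\varepsilon,\gamma\in(0,1]$,*
$$(N-1)/40\le m_\infty(G,\varepsilon)=O\big(\kappa\,n^{1+4/\gamma}N^{1+\gamma}/\varepsilon^2\big).$$

*Proof.* In Definition 5.3, success now requires $Q(\mathbf 1_C)\ge\theta/2$. A fixed $Q$ satisfies this for at most $20m$ cascades, so $20m\ge(N-1)/2$.

For the upper bound, run steps 1–3 of Algorithm 1 with $\delta=1/3$ and $\beta=\varepsilon/(4n)$. Output
$$Q(x)=\Pr[x\in F(\omega)]\,/\,\mathbb EZ,$$
an analogue of Shtarkov's normalized maximum likelihood [Sht87]. Suppose that $\tau\le\varepsilon^2/(176nK)$. Then Lemma 5.1(ii) and Proposition 4.1(b) give $\mathbb EZ\le1+\varepsilon/4$. By Lemma 5.1(iii), $P\le e^{\varepsilon/4}(1+\varepsilon/4)Q\le(1+\varepsilon)Q$. ∎

## 6 Proper learning of Bayes nets in χ²

**Theorem 6.1.** *Let $\varepsilon\in(0,1]$. On every DAG of in-degree at most $d$, proper learning is possible with $O(2^{n+d}/\varepsilon)$ samples. For every large $n$, there is a rooted DAG of in-degree $2$ on which proper learning requires $2^{n-O(n/\log n)}/\varepsilon$ samples.*

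*Proof of the upper bound.* For each vertex $i$, draw a separate batch of $m_i=\lceil6\cdot2^{d+(n+i)/2}/\varepsilon\rceil$ samples. Suppose that $S$ of them have $x_{\Pi_i}=\pi$, and that $T$ of those have $x_i=b$. Set $q_i(b\mid\pi)=(T+1)/(S+2)$, and output $Q=\prod_iq_i$.

We use the standard bound $\mathbb E[1/(1+\mathrm{Bin}(s,p))]\le1/((s+1)p)$, first for $T$ given $S$ and then for $S$. It gives
$$\mathbb E\,\frac{p_i(b\mid\pi)^2}{q_i(b\mid\pi)}\le p_i(b\mid\pi)\,(1+u_i(\pi)),\qquad u_i(\pi):=\mathbb E\frac1{S+1}\le\min\Big\{1,\frac1{m_iP_{i,\pi}}\Big\}.$$
The batches are independent, and $\prod_i(1+u_i)-1\le\sum_i2^{i-1}u_i$ when all $u_i\in[0,1]$. Hence
$$\mathbb E\,d_{\chi^2}(P,Q)\le\mathbb E_{X\sim P}\prod_i\big(1+u_i(X_{\Pi_i})\big)-1\le\sum_i\frac{2^{i-1+d}}{m_i}\le\frac\varepsilon3.$$
Markov's inequality completes the proof. ∎

An improper learner achieves the square root by giving unseen events far more mass than they have under $P$. The lower bound uses an event to which a proper learner cannot give much extra mass: a conjunction of independent coins.

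*Proof of the lower bound.* Let $r$ be the largest integer with $2^{n-2r-2}\ge60(9r)^r$, and put $s=n-2r-2$. Then $r=O(n/\log n)$, and the maximality of $r$ gives $(2r)^r\ge2^{n-O(r)}$. The graph consists of:

- a root $o$, whose children are the coins $c_0,\dots,c_r$;
- gates $g_1,\dots,g_r$, where $g_1$ has parents $c_0,c_1$, and $g_t$ has parents $g_{t-1},c_t$ for $t\ge2$;
- $s$ leaves, each with parent $g_r$.

For $y\in\{0,1\}^s$, define $P_y$ as follows. The root is $0$. The coins are independent, with $c_0\sim\mathrm{Bern}(\varepsilon)$ and $c_t\sim\mathrm{Bern}(1/(2r))$ for $t\ge1$. Each gate is the AND of its parents. The leaves equal $y$ if $g_r=1$, and $0^s$ otherwise. Exactly one point $x^y$ of the support has $g_r=1$, and its mass is $\theta=\varepsilon(2r)^{-r}\le\varepsilon/2$.

Let $Q$ be a Bayes net on this graph with $d_{\chi^2}(P_y,Q)\le\varepsilon$. Put $q_t=Q(c_t=1\mid o=0)$, and let $Q'$ be the law of the leaves under $Q$ given $g_r=1$. We apply (1) three times.

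- The event $\{o=0,\ c_0=1\}$ has $P_y$-mass $\varepsilon$, so its $Q$-mass is at most $3\varepsilon$.
- The event $\{o=c_1=\dots=c_r=0\}$ has $P_y$-mass at least $1/2$, so $\prod_{t\ge1}(1-q_t)\ge1/8$. Thus $\sum_{t\ge1}q_t\le\log8$, and $\prod_{t\ge1}q_t\le((\log8)/r)^r$.
- The point $x^y$ satisfies $Q(x^y)\ge\theta^2/(2\varepsilon)$.

Since $Q$ factorizes over the graph, these give
$$\frac{\theta^2}{2\varepsilon}\le Q(x^y)\le3\varepsilon\Big(\frac{\log8}r\Big)^rQ'(y).$$
As $4\log8<9$, we get $Q'(y)\ge(9r)^{-r}/6$. A fixed $Q$ therefore succeeds for at most $6(9r)^r\le2^s/10$ values of $y$.

Now choose $y$ uniformly, and suppose that $m\le1/(10\theta)$. With probability at least $9/10$ no sample has $g_r=1$, and conditionally on this the samples are independent of $y$. The learner thus succeeds with probability at most $1/5$. So it needs more than $(2r)^r/(10\varepsilon)$ samples. ∎

## 7 Conclusion and future directions

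The number of cascades decides which sparse graphs admit $\chi^2$ learning from polynomially many samples. On rooted graphs, its square root is the sample complexity up to polynomial factors.

Two questions remain open. The first is whether the exponent $1/2$ holds for every DAG. By Lemma 5.2, it would suffice to prove Proposition 4.1(a) without rootedness, allowing a loss of $\mathrm{poly}(n)N^{o(1)}$. The second is whether polynomial $N(G)$ also permits proper learning from polynomially many samples, or learning in polynomial time.
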